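# Polynomial Causal Learning: Minimax Estimation of Average Treatment Effects from Simulated Propensity Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust estimators of the average treatment effect (ATE) divide by the propensity score, so a small error in a small score becomes a large error in the estimate. Huang et al. (2022) called this error compounding and proposed to replace the inverse by a polynomial. We determine how much such a replacement can achieve when the scores are learned by simulation, with the assignment mechanism replayed $m$ times on each of $N$ units. For every overlap profile, every accuracy of the outcome model and every target error, we find the necessary and sufficient number of replays, up to universal constants. It is $K+K^2/\ell$, where $K$ is a sum of inverse square roots of propensity quantiles and $\ell$ is the logarithm of an effective sample size. The lower bound holds for all estimators. The upper bound is attained by data-driven polynomial weights that need no knowledge of the overlap. Negative weights are essential: clipping, trimming and smoothing can need quadratically more replays. Under power-law overlap we also obtain the exact asymptotic minimax constant and the optimal degree.

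## I. Introduction

Treatments are increasingly assigned by mechanisms that can be run but whose probabilities cannot be written down. Examples include complex sampling designs [1], exposures in network experiments [2] and stochastic algorithms [3]. An analyst who wants the ATE reruns the mechanism and counts how often each unit receives each treatment.

The usual next step is to insert these frequencies into the augmented inverse probability weighting estimator [4], which underlies Double/Debiased Machine Learning (DML) [5]. Small propensity scores are troublesome even when they are known or accurately estimated [6], [7]. When they are noisy, inversion also creates a bias that does not average out over units [3].

Huang et al. [8] asked for a theoretical solution to this *error-compounding issue*, in place of empirical devices such as trimming. Building on higher-order orthogonality [9], their Robust Causal Learning (RCL) method uses polynomial weights, and they left the optimal choice of its orders open. Two obstacles stand in the way. A polynomial weight cannot be exactly doubly robust over a continuum of scores (Example 3). Moreover, under strict overlap, DML is already minimax if only the mean-square errors of the fitted models are known [10]. We therefore study the question with an input that [8] does not assume, namely independent replays of the assignment. These make polynomials of the *true* score estimable without bias.

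The contributions are as follows.

1. We characterize the number of replays needed for any target error, with no regularity condition on the overlap (Theorem 2).
2. We construct a Polynomial Causal Learning (PCL) estimator that attains this bound for all overlap profiles simultaneously (Algorithm 1).
3. We solve the same problem for nonnegative weights, which quantifies what clipping and trimming lose (Theorem 3).
4. Under power-law overlap, we find the exact minimax constant and the optimal degree (Theorem 4).

The closest work on simulated probabilities analyzes particular inverse weights [1]–[3]. Lee and Weidner [11] pool observations to obtain ATE bounds that are polynomial in the propensity score. Polynomial extrapolation for limited overlap appears in [12], and minimax bounds for discrete covariates under strict overlap appear in [13]. Logarithmic gains from polynomial approximation are known in support estimation [14], and the scale $\min\{m,\sqrt{m\log N}\}$ is known for learning binomial mixtures [15]. To our knowledge, no earlier work gives the minimax risk with simulated scores. Our proofs borrow the logarithmic integral from the theory of fast decreasing polynomials [16], convex duality for linear functionals [17], [18], and the oscillating nuisance functions of Robins and Ritov [19].

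Section II gives the setup, Section III presents the method and main results, and Section IV works out examples. All proofs are in Section VI.

## II. Preliminaries

### A. The Problem Setup

Let $\mathbf Z$ be the covariates, $D\in\{d^1,\dots,d^n\}$ the treatment, and $Y^i$ the potential outcome under $d^i$. An ATE is a difference of two means $\theta^i=\mathbb E[Y^i]$. We fix $i$ and write
$$\theta=\theta^i,\qquad T=\mathbf 1_{\{D=d^i\}},\qquad g(\mathbf Z)=\mathbb E[Y^i\mid \mathbf Z],\qquad \Pi=\pi^i(\mathbf Z)=\mathbb P\{T=1\mid \mathbf Z\}.$$

**Assumption 1 (Sampling).** We observe $N\ge2$ i.i.d. units, and $Y=Y^i$ when $T=1$.

**Assumption 2 (Ignorability and Replays).** Each unit comes with $m$ replays $D^{(1)},\dots,D^{(m)}$. Given $\mathbf Z$, the variables $D,D^{(1)},\dots,D^{(m)}$ are i.i.d. and independent of the potential outcomes. Replays produce no outcomes.

**Assumption 3 (Outcome Model).** We have $|Y^i|\le1$. A fixed function $\hat g$ with $|\hat g|\le1$ and a number $\epsilon\in(0,1]$ are given, and $v=g-\hat g$ satisfies $\mathbb E[v(\mathbf Z)^2]\le\epsilon^2$.

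**Assumption 4 (Overlap Profile).** For a sequence $1/4\ge\eta_1\ge\eta_2\ge\dots>0$,
$$\mathbb P\{\Pi<\eta_j\}\le4^{-j}\qquad\text{for all } j\ge1.$$

Taking $\hat g=0$ and $\epsilon=1$ covers the case with no outcome model. Every law with $\Pi>0$ satisfies Assumption 4 for some profile. No smoothness is imposed on $g$ or $\pi^i$.

Let $\mathcal R=\inf_{\hat\theta}\sup_P\{\mathbb E_P(\hat\theta-\theta)^2\}^{1/2}$, where $P$ ranges over the laws satisfying these assumptions. For lower bounds we suppose that $|\hat g|\le1/2$ and that $\mathbf Z$ has an atomless law, which may be fixed and known. The letters $c,C$ denote positive constants that may change between lines. They are universal except in the statements about power-law overlap.

### B. Inverse Scores and Polynomial Scores

Let $X$ count the replays equal to $d^i$, and let $b_x(t)=\binom mx t^x(1-t)^{m-x}$. Write $\mathbb E_t$ for expectation over the draws when $\Pi=t$.

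**Definition 1 (Bias Polynomial).** A weight $w:\{0,\dots,m\}\to\mathbb R$ defines the estimator $\hat\theta_w$, the sample mean of $\hat g(\mathbf Z)+Tw(X)(Y-\hat g(\mathbf Z))$. Its bias polynomial is $f_w(t)=1-t\,\mathbb E_tw(X)$.

Conditioning on $\mathbf Z$ gives
$$\mathbb E\hat\theta_w-\theta=-\mathbb E[f_w(\Pi)v(\mathbf Z)].\tag{1}$$
This is the product form behind double robustness. We want $f_w$ to be small, but $f_w(0)=1$ always.

**Example 1 (Inverse Weights).** The plug-in weight $m/X$ can be infinite. Clipping it, or setting it to zero for small $X$, gives a nonnegative $w$.

**Example 2 (Add-One Weights [1]).** The weight $(m+1)/(X+1)$ has $f_w(t)=(1-t)^{m+1}$.

**Example 3 (RCL).** Run Algorithm 1 of [8] with the exact propensity score and a fixed $\hat g$. Its multiplier converges to a polynomial $\mathsf A(T-\Pi)$. Its resampled residuals have limiting mean $\mathbb E[\Pi v]/\mathbb E[\Pi]$. The limiting bias therefore has the form (1), with polynomial
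$$1-t\Big(\mathsf A(1-t)+\frac{\mathbb E[(1-\Pi)\mathsf A(-\Pi)]}{\mathbb E[\Pi]}\Big).$$
This equals $1$ at zero, so it has finitely many roots. If $\Pi$ is continuously distributed, the bias is nonzero for some $\hat g$.

Polynomial weights can thus be only approximately doubly robust. The next section determines the best possible approximation.

## III. The Proposed Method

### A. Construction of the PCL Score

Choose integers $1\le k\le r\le m+1$ and a real polynomial $f(t)=\sum_{l\le k}c_lt^l$ with $f(0)=1$. Let $S$ count the occurrences of $d^i$ among $D$ and the first $r-1$ replays. Define
$$h(s)=\sum_{l\le k}c_l\frac{\binom sl}{\binom rl},\qquad A=T\,\frac rS\,\{1-h(S)\},$$
with $A=0$ when $T=0$. The function $h$ is the unique one with $\mathbb E_th(S)=f(t)$ for all $t$. The PCL score is
$$\psi=\vartheta-\hat g(\mathbf Z)-A\,(Y-\hat g(\mathbf Z)).\tag{2}$$
Put $\bar h(s)=\{h(s)^2+1/(s+1)\}^{1/2}$. For $0\le x\le1$, put
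$$\Lambda(x)=\sup_{y\ge0}\{xy-\log\cosh y\}=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\le x^2.$$

**Proposition 1 (PCL Score).**

(a) $\mathbb E[A\mid\mathbf Z]=1-f(\Pi)$, and the estimator solved from (2) has bias $-\mathbb E[f(\Pi)v(\mathbf Z)]$.

(b) $\operatorname{Var}\psi\le36r\,\mathbb E\bar h(S)^2$.

(c) If $|f|\le1$ on $[0,1]$, then for every real $a\in[k,r]$ and every $t\in[0,1]$,
$$\mathbb E_th(S)^2\le\frac{r+1}{r-a+1}\,e^{2a\Lambda(k/a)}.$$
In particular, $\mathbb E_th(S)^2\le2e^{4k^2/r}$ if $k\le r/2$.

### B. Establishment of the PCL Estimator

Let $\omega(x)=\min\{x,\epsilon\sqrt x\}$. If $0\le f\le1$ on $[0,1]$, then $|v|\le2$ and the Cauchy–Schwarz inequality bound the absolute bias by
$$2\,\omega(\mathbb Ef(\Pi))=2\,\omega(\mathbb Eh(S)).\tag{3}$$
The right side can be estimated, so the data can choose $f$. For a probability vector $p$ on $\{0,\dots,r\}$, write $p(h)=\sum_sp_sh(s)$ and
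$$U_p(r,f)=\omega(|p(h)|)+\sqrt{\frac rN\,p(\bar h^2)}+\frac rN\|\bar h\|_\infty .$$

**Algorithm 1 (PCL Estimator).**

1. On the first $\lfloor N/2\rfloor$ units, compute the empirical law $\hat p_r$ of $S$ for each $r\le m+1$.
2. Minimize $U_{\hat p_r}(r,f)$, within a factor of two, over $r\le m+1$ and polynomials $f$ of degree at most $r$ with $f(0)=1$ and $0\le f\le1$ on $[0,1]$.
3. Return $\hat\theta_{PCL}$, the mean of $\hat g(\mathbf Z)+A(Y-\hat g(\mathbf Z))$ over the remaining units.

For fixed $r$ and a fixed value of $\hat p_r(h)$, Step 2 is a convex program. The algorithm does not use the profile $(\eta_j)$.

For an integer $J\ge1$, define the target error
$$\alpha_J=\min\{4^{-J},\epsilon2^{-J}\}.$$
Successive targets differ by a factor between 2 and 4. Call $J$ *admissible* if
$$\sum_{j\le J}\frac{4^{-j}}{\eta_j}\le N\alpha_J^2.$$
Finally, put $N_J=N\eta_J4^J\alpha_J^2$ and
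$$K_J=\sum_{j\le J}\frac1{\sqrt{\eta_j}},\qquad \ell_J=\log(e+N_J),\qquad M_J=K_J+\frac{K_J^2}{\ell_J}.$$

**Theorem 2 (Minimax Number of Replays).** There are universal constants $c,C$ such that the following hold for all $N,m,\epsilon,J$ and all profiles.

(i) If $J$ is admissible and $m\ge CM_J$, then $\{\mathbb E(\hat\theta_{PCL}-\theta)^2\}^{1/2}\le C\alpha_J$ under Assumptions 1–4.

(ii) If $J$ is admissible and $m+1\le cM_J$, then $\mathcal R\ge\alpha_J/9$.

(iii) If $J$ is not admissible, then $\mathcal R\ge\alpha_J/9$ for every $m$, even if the function $\pi^i$ is known.

The same statements hold for an ATE when both treatment levels satisfy the assumptions.

Admissibility describes the accuracy available with exact propensity scores, and $M_J$ is the price of not having them. The term $K_J$ is needed even with infinitely many units. The term $K_J^2/\ell_J$ pays for the variance of the polynomial.

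Part (ii) also covers sequential rules that use at most $m$ replays on each unit. Without such a cap the problem is different, because inverse binomial sampling gives an unbiased estimate of $1/\Pi$ [20].

### C. The Cost of Nonnegative Weights

Define $M_J^+=\max_{j\le J}(J-j+1)/\eta_j$.

**Theorem 3 (Nonnegative Weights).** Let $w\ge0$ be any deterministic weight, and let $N$ be arbitrary. If the worst-case absolute bias of $\hat\theta_w$ is at most $c\alpha_J$, then $m\ge cM_J^+$. Conversely, if $m\ge3M_J^+$, the add-one weight has absolute bias at most $4\alpha_J$.

Since $K_J^2\ge M_J^+$, we have $M_J\ge\sqrt{M_J^+}+M_J^+/\ell_J$. Signed weights can therefore save at most a square root, and at most a factor $\ell_J$. Section IV shows that both limits are reached under power-law overlap.

### D. The Optimal Degree and the Exact Constant

**Theorem 4 (Exact Minimax Risk).** Replace Assumption 4 by the requirement that $\Pi$ has a fixed density $q(t)\gamma t^{\gamma-1}$ on $(0,1)$. Here $\gamma>0$, the function $q$ is bounded above and away from zero, and $q(t)\to L$ as $t\to0$. Suppose that
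$$m\to\infty,\qquad N\epsilon^2\to\infty,\qquad \log m=o(\log(N\epsilon^2)),\qquad \epsilon m^\gamma\to0.$$
Let $k_*$ be the largest real $k\le m$ with $2m\Lambda(k/m)\le\log(N\epsilon^2)$. Then
$$\mathcal R=(1+o(1))\,\sqrt L\;\Gamma(\gamma+1)\;\epsilon\,k_*^{-\gamma}.$$
The risk is attained by (2) with $r=m$, a degree $k=(1-o(1))k_*$, and the normalized Jacobi polynomial
$$f(t)=\phi_k(t)=P_k^{(\gamma,0)}(1-2t)\Big/\binom{k+\gamma}k .$$

The full degree $k_*=m$ is usable exactly when $m\le\log_4(N\epsilon^2)$. When $m\gg\log(N\epsilon^2)$, we have $k_*\sim\sqrt{m\log(N\epsilon^2)}$.

## IV. Analytical Studies

**Corollary 5.**

(a) *Strict overlap.* If $\eta_j\equiv\eta$, then $J\asymp\log(\epsilon/\alpha_J)$ and $M_J^+=J/\eta$. For admissible $J$,
$$M_J\asymp\frac J{\sqrt\eta}+\frac{J^2}{\eta\log(e+N\eta\epsilon^2)}.$$

(b) *Power-law overlap.* Let $\eta_j=4^{-1-j/\gamma}$, which corresponds to $\mathbb P\{\Pi<t\}\lesssim t^\gamma$. For $\epsilon=1$ and all $m\ge1$,
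$$\mathcal R\asymp\mathcal R_\infty+\Big[m\,\min\big\{m,\ \log(e+Nm^{-1-\gamma})\big\}\Big]^{-\gamma},$$
where $\mathcal R_\infty$ is the known-score rate in Table I. Every nonnegative weight has worst-case bias at least $cm^{-\gamma}$. The constants depend only on $\gamma$.

For $m\lesssim\log N$, polynomial weights thus improve the replay error from $m^{-\gamma}$ to $m^{-2\gamma}$.

**Table I.** Orders of $M_J$ and $M_J^+$ at the largest admissible $J$, for $\epsilon=1$ and large $N$.

| Overlap | $\mathcal R_\infty$ | Optimal replays | Nonnegative weights |
|---|---|---|---|
| Strict | $(N\eta)^{-1/2}$ | $\log(N\eta)/\eta$ | $\log(N\eta)/\eta$ |
| $\gamma>1$ | $N^{-1/2}$ | $N^{1/(2\gamma)}/\log N$ | $N^{1/(2\gamma)}$ |
| $\gamma=1$ | $\sqrt{\log N/N}$ | $\sqrt{N/\log N}\,/\log\log N$ | $\sqrt{N/\log N}$ |
| $\gamma<1$ | $N^{-\gamma/(1+\gamma)}$ | $N^{1/(1+\gamma)}$ | $N^{1/(1+\gamma)}$ |

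The gain is visible for small $m$. Let $\Pi$ be uniform, $m=3$, and $\epsilon$ small. The polynomial $\phi_4$ with $\gamma=1$ gives $w=(12,-2,8/3,4/5)$ and worst-case bias $\epsilon/5$. The add-one weight has worst-case bias $\epsilon/3$ and needs eleven replays to reach $\epsilon/5$. The cost is that $\mathbb EA^2$ rises from about $1.7$ to about $8.8$.

## V. Conclusion

With simulated propensity scores, error compounding has a sharp price, $K_J+K_J^2/\ell_J$ replays per unit. Polynomial weights attain it without knowing the overlap, and no estimator does better by more than constant factors. Our procedure takes a bound $\epsilon$ on the outcome error as an input. Adapting to $\epsilon$, and optimally combining replays with a fitted propensity model, remain open.

## VI. Appendices

We use Bernstein's growth inequality. If $\deg f\le k$ and $|f|\le1$ on $[0,1]$, then for complex $z$,
$$|f(z)|\le e^{ky},\qquad\text{where } y\ge0 \text{ and } \cosh y=|z|+|1-z|.\tag{4}$$
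We also use the identity
$$\frac{|z|^2}t+\frac{|1-z|^2}{1-t}=1+\frac{|z-t|^2}{t(1-t)},\qquad 0<t<1.\tag{5}$$

### A. Proof of Proposition 1

Exchangeability gives $\mathbb E[T\mid S,\mathbf Z]=S/r$. Since $h(0)=1$, we get $\mathbb E[A\mid\mathbf Z]=1-f(\Pi)$. Part (a) follows because $AY=AY^i$ and $A$ is independent of $Y^i$ given $\mathbf Z$.

Likewise,
$$\mathbb EA^2=\mathbb E\big[(r/S)(1-h(S))^2;\,S\ge1\big]\le4r\,\mathbb E\bar h^2.$$
We have $\operatorname{Var}\psi\le2+8\mathbb EA^2$ and $r\mathbb E\bar h^2\ge1/2$, which gives (b).

For (c), continuity allows us to take $0<t<1$. Put $z=t+\zeta\sqrt{t(1-t)}$ and expand $f(z)=\sum_lf_l\zeta^l$. Standardize the $r$ treatment indicators using mean $t$ and variance $t(1-t)$, and let $e_l$ be their $l$th elementary symmetric polynomial.

The statistic $\sum_lf_le_l/\binom rl$ is symmetric and unbiased for $f$, so it equals $h(S)$. Under $\mathbb E_t$ the $e_l$ are orthogonal, with $\mathbb E_te_l^2=\binom rl$. The beta integral then gives
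$$\mathbb E_th^2=\sum_l\frac{f_l^2}{\binom rl}=(r+1)\int_0^\infty\frac{\sum_lf_l^2u^l}{(1+u)^{r+2}}\,du.$$
On the circle $|\zeta|^2=u$, Cauchy–Schwarz and (5) give $|z|+|1-z|\le\sqrt{1+u}$. By (4) and the definition of $\Lambda$,
$$|f(z)|^2\le e^{2a\Lambda(k/a)}(1+u)^a.$$
By Parseval's identity, $\sum_lf_l^2u^l$ obeys the same bound. Integrating proves (c), and $a=r/2$ gives the special case. ∎

### B. Proof of Theorem 2(i)

Write $\alpha,K,\ell,M$ for $\alpha_J,K_J,\ell_J,M_J$, and let $\xi_j=\sqrt{\eta_j}$. Sums over $j$ are restricted to $1\le j\le J$.

**Lemma 6.** If $J$ is admissible, then $N_J\ge1$, and for every $s\ge\xi_J$,
$$\sum_{j:\,\xi_j\ge s}\frac1{\xi_j}\le C\,\frac{\ell+\log(s/\xi_J)}s.\tag{6}$$
In particular, $K\le C\ell/\xi_J$ and $M\le C\ell/\eta_J$.

*Proof.* Admissibility gives $4^{-j}/\eta_j\le N\alpha^2=N_J4^{-J}/\eta_J$. Hence $N_J\ge1$ and $1/\xi_j\le\sqrt{N_J}\,2^{j-J}/\xi_J$. Now apply
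$$\sum_{l\ge0}\min\{1,y2^{-l}\}\le3+\log_2y\qquad(y\ge1)$$
with $y=\sqrt{N_J}\,s/\xi_J$. Taking $s=\xi_J$ gives the last two claims. ∎

**Lemma 7.** Let $p_r$ be the true law of $S$. Then
$$\mathbb E(\hat\theta_{PCL}-\theta)^2\le C\inf_{r,f} U_{p_r}(r,f)^2,$$
where the infimum is over the pairs allowed in Step 2.

*Proof.* Suppose that $H=\|\sqrt p-\sqrt{p'}\|_2\le\Xi\sqrt{r/N}$ for some $\Xi\ge1$. The triangle and Cauchy–Schwarz inequalities give
$$\sqrt{p'(\bar h^2)}\le\sqrt{p(\bar h^2)}+H\|\bar h\|_\infty,\qquad |p'(h)-p(h)|\le H\Big(\sqrt{p(\bar h^2)}+\sqrt{p'(\bar h^2)}\Big).$$
So the middle term of $U_{p'}$ is at most $\Xi U_p$, and $|p'(h)-p(h)|\le2\Xi^2U_p$. Since $\omega$ is 1-Lipschitz, $U_{p'}\le4\Xi^2U_p$.

Take $\Xi=\max\{1,\max_r\sqrt{N/r}\,\|\sqrt{\hat p_r}-\sqrt{p_r}\|_2\}$. Applying the comparison in both directions shows that the selected pair has true criterion at most $32\Xi^4\inf U_{p_r}$. By (3) and Proposition 1(b), the mean squared error given the first half of the sample is at most $C$ times the square of that criterion.

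It remains to show that $\mathbb E\Xi^8\le C$. Agrawal [21] proves that the empirical law of $N'$ observations on $r+1$ points satisfies
$$\mathbb P\{N'\,\mathrm{KL}(\hat p\|p)\ge ry\}\le(ye^{1-y})^r\qquad(y>1).$$
Here $N\le3N'$ and $H^2\le\mathrm{KL}$. Thus $\mathbb P\{\Xi^2>3y\}\le\sum_{r\ge1}(ye^{1-y})^r\le Cye^{-y}$ for $y\ge2$. ∎

By Lemma 7, it suffices to exhibit one pair with $U_{p_r}(r,f)\le C\alpha$.

*The polynomial.* For an integer $a\ge1$, the Fejér polynomial $F_a$ is defined by
$$F_a(\sin^2x)=\frac{\sin^2(ax)}{a^2\sin^2x}.$$
It has degree $a-1$, satisfies $F_a(0)=1$, and obeys $0\le F_a(t)\le\min\{1,1/(a^2t)\}$ on $[0,1]$. Set
$$\rho=\lceil100M\rceil,\qquad r=2\rho,\qquad F=\prod_jF_{\lceil3/\xi_j\rceil},\qquad f(t)=(1-t)^\rho F(t).$$
Then $\deg F\le3K\le\rho/2$, and the pair is allowed when $m\ge201M$.

*First term.* For $t\ge\eta_j$, the factors with indices $j,\dots,J$ are each at most $1/9$. Therefore
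$$\mathbb Ef(\Pi)\le4^{-J}+\sum_j4^{-(j-1)}9^{-(J-j+1)}\le2\cdot4^{-J}.\tag{7}$$
The first term of $U_{p_r}$ is at most $2\alpha$.

*Second term.* Multiply the indicator of no success in the first $\rho$ draws by the unbiased estimator of $F$ from the last $\rho$ draws. This product is unbiased for $f$, so its conditional expectation given $S$ is $h(S)$. Jensen's inequality and Proposition 1(c) give
$$\mathbb E_th^2\le2e^{36K^2/\rho}(1-t)^\rho\le2e^{0.36\ell}(1-t)^\rho.\tag{8}$$
Let $t_*=0.72\ell/\rho$. Since $\mathbb E_t[r/(S+1)]\le\min\{r,1/t\}$, we obtain
$$r\,\mathbb E_t\bar h^2\le3re^{0.36\ell}\ \text{ for all } t,\qquad r\,\mathbb E_t\bar h^2\le\frac1t+4\rho e^{-\rho t/2}\le\frac4t\ \text{ for } t\ge t_*.$$
The number $l$ of indices $j\le J$ with $\eta_j<t_*$ is at most $K\sqrt{t_*}\le0.09\ell$. Hence
$$\mathbb P\{\Pi<\max(t_*,\eta_J)\}\le4^{l-J}\le4^{-J}e^{0.13\ell}.$$
Admissibility also gives $\mathbb E[\Pi^{-1};\Pi\ge\eta_J]\le\sum_j4^{-(j-1)}/\eta_j\le4N\alpha^2$. By Lemma 6,
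$$re^{\ell/2}\le C\ell e^{\ell/2}/\eta_J\le CN_J/\eta_J.\tag{9}$$
Combining these bounds,
$$r\,\mathbb E\bar h^2\le16N\alpha^2+3r4^{-J}e^{\ell/2}\le CN\alpha^2.$$

*Third term.* Each binomial probability integrates over $t$ to $1/(r+1)$. By (8),
$$\sum_sh(s)^2=(r+1)\int_0^1\mathbb E_th^2\,dt\le4e^{0.36\ell}.$$
Then (9) gives $r\|\bar h\|_\infty/N\le CN_J/(N\eta_J)=C4^J\alpha^2\le C\alpha$. ∎

### C. Proof of Theorem 2(ii) and (iii)

Put $\beta_x(t)=tb_x(t)$, the probability of $\{T=1,X=x\}$ given $\Pi=t$.

**Lemma 8.** Let $(\Pi,V)$ be a random pair such that the law of $\Pi$ is allowed by the model, $|V|\le1/4$, and $\mathbb EV^2\le\epsilon^2$. Define
$$\chi^2=\sum_x\frac{\mathbb E[V\beta_x(\Pi)]^2}{\mathbb E[\beta_x(\Pi)]}.$$
Then $\mathcal R^2\ge(\mathbb EV)^2(1-3\sqrt{N\chi^2})$. If $\chi^2$ is replaced by $\mathbb E[\Pi V^2]$, the bound holds even when $\pi^i$ is known.

*Proof.* Choose a measurable function $u$ such that $u(\mathbf Z)$ is uniform on $[0,1)$. Choose a map $G$ carrying the uniform law to the law of $(\Pi,V)$. For a positive integer $B$, set
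$$(\pi^i(z),v_B(z))=G(Bu(z)\bmod1).$$
Let $Y^i\in\{-1,1\}$ have conditional mean $\hat g\pm v_B$. The other treatments share the remaining probability in fixed proportions, and their outcomes are fixed functions of $\mathbf Z$. Both laws belong to the model. Their targets are $\theta_\pm=\mathbb E\hat g\pm\mathbb EV$ for every $B$.

For bounded measurable $\varphi$, Fejér's lemma says that $\varphi(Bu\bmod1)$ converges weak-$*$ to $\int_0^1\varphi$ as $B\to\infty$. Products over the $N$ units also converge weak-$*$, because product functions span a dense subspace of $L^1$. Given the covariates, the data take finitely many values. So the expectation of every bounded statistic converges to its expectation under laws $Q_\pm$ in which $(\Pi,V)$ is latent and independent of $\mathbf Z$.

The laws $Q_\pm$ differ only in the treated outcomes. Given the covariates and draws, with $T=1$ and $X=x$, these have means $\hat g\pm\bar v_x$, where $\bar v_x=\mathbb E[V\beta_x]/\mathbb E[\beta_x]$. Two sign variables with means $a,a'$ have KL divergence at most $(a-a')^2/(1-a'^2)$. Here $|a'|\le3/4$, so the divergence between the samples is at most $(64/7)N\chi^2$. By Pinsker's inequality, their total variation distance is at most $3\sqrt{N\chi^2}$.

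Clip any estimator to the interval between $\theta_-$ and $\theta_+$. This makes it bounded and does not increase either loss. Since
$$(\hat\theta-\theta_+)^2+(\hat\theta-\theta_-)^2\ge2(\mathbb EV)^2,$$
its average squared risk under $Q_\pm$ is at least $(\mathbb EV)^2(1-\mathrm{TV})$. Letting $B\to\infty$ proves the first claim.

For the second claim, compare the two laws with $B=1$ directly. They share $\pi^i$, and their divergence is at most $(64/7)N\mathbb E[\Pi V^2]$. ∎

The next lemma is the main step. Let $I_j=[\eta_j,1/2]$.

**Lemma 9.** Let $J$ be admissible. Suppose that a weight $w$ satisfies
$$|f_w|\le(2/3)^{J-j+1}\text{ on }I_j\ \ (j\le J),\qquad t\,\mathbb E_tw^2\le N_J/\eta_J\text{ on }I_J.\tag{10}$$
Then $M\le C(m+1)$.

*Proof.* Define the entire functions
$$t(z)=\eta_J+(\tfrac12-\eta_J)\sin^2z,\qquad\Phi(z)=f_w(t(z)).$$
Let $y_0>0$ solve $\sinh^2y_0=\eta_J/(\frac12-\eta_J)$. Then $\xi_J\le y_0\le2\xi_J$ and $\Phi(\mathrm iy_0)=f_w(0)=1$.

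For real $u$, we have $t(u)\in I_J$ and $t(u)\ge\frac12\sin^2u$. Since $\xi_j\le1/2$, the latter is at least $\eta_j$ when $2\xi_j\le u\le3\xi_j$. Hence (10) gives
$$\log|\Phi(u)|\le-\log(3/2)\sum_j\mathbf 1_{\{2\xi_j\le u\le3\xi_j\}}.\tag{11}$$

*Step 1: a Poisson inequality.* Let $s\ge4\xi_J$. The function $\Phi$ is analytic and bounded on the strip $0\le\operatorname{Im}z\le s$. Hirschman's form of the three-lines lemma [22, Lemma 1.3.8] states that
$$0=\log|\Phi(\mathrm iy_0)|\le\int\log|\Phi(u)|\,\kappa_-(u)\,du+\int\log|\Phi(u+\mathrm is)|\,\kappa_+(u)\,du,$$
where
$$\kappa_\pm(u)=\frac{\sin(\pi y_0/s)}{2s\{\cosh(\pi u/s)\pm\cos(\pi y_0/s)\}}.$$
Because $y_0\le s/2$, we have $\kappa_-(u)\ge c\xi_J/u^2$ on $[2\xi_J,3s]$ and $\kappa_+(u)\le C\xi_Js^{-2}e^{-\pi|u|/s}$ everywhere. Inserting (11) and dividing by $\xi_J$ yields
$$\sum_{j:\,\xi_j\le s}\frac1{\xi_j}\le\frac C{s^2}\int\log_+|\Phi(u+\mathrm is)|\,e^{-\pi|u|/s}\,du.\tag{12}$$

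*Step 2: the degree constraint.* We have $|f_w|\le1$ on $I_J$ and $\deg f_w\le m+1$. Also $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)$. Inequality (4), rescaled to $I_J$, gives $|\Phi(u+\mathrm is)|\le e^{2(m+1)s}$. Taking $s=2$ in (12) shows that
$$K\le C(m+1).\tag{13}$$

*Step 3: the variance constraint.* Let $4\xi_J\le s\le1$ and fix a real $u$. Put
$$\sigma=\max\{|\sin u|,s\},\qquad t_0=\eta_J+(\tfrac12-\eta_J)\sigma^2\in I_J,\qquad \tau=t(u+\mathrm is).$$
Then $\sigma^2/4\le t_0\le\sigma^2$. Since $|\sin(u+\mathrm is)-\sin u|\le Cs$, we also have $|\tau-t_0|\le Cs\sigma$ and $|\tau|\le C\sigma^2$. Cauchy–Schwarz, (5) and (10) give
$$\Big|\sum_xw(x)b_x(\tau)\Big|^2\le\mathbb E_{t_0}w^2\,\Big(1+\frac{|\tau-t_0|^2}{t_0(1-t_0)}\Big)^m\le\frac{N_J}{\eta_Jt_0}\,e^{Cms^2}.$$
It follows that
$$|\Phi(u+\mathrm is)|\le1+C\sqrt{N_J}\,\frac{s+|u|}{\xi_J}\,e^{Cms^2}.$$
Insert this bound into (12) and add (6). For a universal $C_1$,
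$$K\le C_1\frac{\ell+\log(s/\xi_J)}s+C_1ms.\tag{14}$$

*Step 4: the width of the strip.* Take $s=B\ell/K$, where $B$ is a large universal constant. Lemma 6 gives $s\ge4\xi_J$, and $K\ge1/\xi_J$ gives $s/\xi_J\le B\ell$.

If $s>1$, then $K^2/\ell<BK$, and (13) finishes the proof. If $s\le1$, the first term on the right of (14) is at most $C_1(2+\log B)K/B\le K/2$. Hence $K^2/\ell\le2C_1Bm$, and we add (13). ∎

*Proof of (ii).* Take $c$ small enough that Lemma 9 excludes (10) for every $w$. Let $\mathcal K$ be the set of tuples $(\nu_1,\dots,\nu_J,\mu)$ in which

- $\nu_j$ is a signed measure on $I_j$ with total variation $\|\nu_j\|\le(3/2)^{J-j+1}$;
- $\mu$ is a probability measure on $I_J$.

With $\nu=\sum_j\nu_j$, define
$$\mathcal L=\int f_w\,d\nu+\frac{\eta_J}{N_J}\int t\,\mathbb E_tw^2\,d\mu=\nu(1)-\sum_xw(x)\nu(\beta_x)+\frac{\eta_J}{N_J}\sum_xw(x)^2\mu(\beta_x).$$
The failure of (10) implies $\max_{\mathcal K}\mathcal L\ge1$ for every $w$. The set $\mathcal K$ is convex and weak-$*$ compact. The function $\mathcal L$ is continuous and affine on $\mathcal K$, and continuous and convex in $w$. By Sion's minimax theorem, a single tuple has $\mathcal L\ge1$ for all $w$.

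Put $\Sigma=\sum_x\nu(\beta_x)^2/\mu(\beta_x)$. Minimizing over $w$ gives
$$\nu(1)\ge1+\frac{N_J\Sigma}{4\eta_J}\ge\sqrt{N_J\Sigma/\eta_J}.$$
After dividing every $\nu_j$ by $\nu(1)\ge1$, we may assume that $\nu(1)=1$ and $\Sigma\le\eta_J/N_J$.

Define $(\Pi,V)$ as the following mixture.

- For each $j$ with $\nu_j\ne0$, with probability $4^{-j}$, draw $\Pi$ from $|\nu_j|/\|\nu_j\|$ and set $V=\frac\alpha6\,4^j\|\nu_j\|\,\frac{d\nu_j}{d|\nu_j|}(\Pi)$.
- With probability $4^{-J}$, draw $\Pi$ from $\mu$ and set $V=0$.
- Otherwise set $(\Pi,V)=(1/2,0)$.

For $j<J$ we have $\mathbb P\{\Pi<\eta_j\}\le4^{-j}(\frac13+\frac14)$. For $j\ge J$ this probability is zero. So Assumption 4 holds. Moreover,
$$\mathbb EV=\frac\alpha6,\qquad|V|\le\frac{4^J\alpha}4\le\frac14,\qquad\mathbb EV^2\le\frac{\alpha^2}{36}\sum_j4^j\Big(\frac94\Big)^{J-j+1}\le\frac{4^J\alpha^2}7\le\epsilon^2.$$
Finally, $\mathbb E[V\beta_x]=\frac\alpha6\nu(\beta_x)$ and $\mathbb E[\beta_x]\ge4^{-J}\mu(\beta_x)$. Thus
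$$\chi^2\le\frac{\alpha^24^J\Sigma}{36}\le\frac1{36N}.$$
Lemma 8 gives $\mathcal R\ge\alpha/(6\sqrt2)\ge\alpha/9$. ∎

*Proof of (iii).* Let $W=\sum_j4^{-j}/\eta_j>N\alpha^2$. Take $(\Pi,V)=(\eta_j,\alpha/(6W\eta_j))$ with probability $4^{-j}$, and $(1/2,0)$ otherwise. Assumption 4 holds and $\mathbb EV=\alpha/6$.

Since $W\eta_j\ge4^{-J}$, we have $0\le V\le4^J\alpha/6\le1/6$, and so $\mathbb EV^2\le4^J\alpha^2/36\le\epsilon^2$. Also $\mathbb E[\Pi V^2]=\alpha^2/(36W)\le1/(36N)$. Apply the second part of Lemma 8. ∎

For an ATE, the upper bound follows from the triangle inequality. Both lower-bound constructions have $\Pi\le1/2$. Give the comparison level a fixed share of at least one half of the remaining probability, and let its outcome equal its fitted value. That level then satisfies the assumptions, and its mean is the same under both hypotheses.

### D. Proof of Theorem 3

Suppose that the worst-case absolute bias is at most $c_0\alpha_J$, with $c_0\le1/4$. Fix $j\le J$ and $t\in[\eta_j,2\eta_j]$. Let $(\Pi,v)=(t,4^j\alpha_j/2)$ on a set of probability $4^{-j}$, and $(1/2,0)$ elsewhere. This law belongs to the model. By (1) and $\alpha_J/\alpha_j\le2^{j-J}$,
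$$|f_w(t)|\le2c_0\,2^{j-J}.$$
Put $t_0=2\eta_j\le1/2$. For $|z|\le t_0$, nonnegativity of $w$ gives
$$|1-f_w(z)|\le\{1-f_w(t_0)\}\Big(\frac{1+t_0}{1-t_0}\Big)^m\le2e^{8m\eta_j}.$$
Consider the disc $|z|<t_0$ slit along $[\eta_j,t_0]$. By scale invariance, the harmonic measure of the slit at $0$ is a universal constant $\kappa>0$. Since $\log|f_w|$ is subharmonic,
$$0=\log|f_w(0)|\le\kappa\log(2c_0\,2^{j-J})+\log3+8m\eta_j.$$
Choose $c_0$ so that $\kappa\log(4c_0)+\log3\le0$. Then $8m\eta_j\ge\kappa(J-j+1)\log2$ for every $j\le J$, which is the first claim.

If $m\ge3M_J^+$, then $(1-t)^{m+1}\le9^{-(J-j+1)}$ for $t\ge\eta_j$. The converse follows from (7) and (3). ∎

### E. Proof of Theorem 4

Let $\mu_0(dt)=\gamma t^{\gamma-1}dt$ and
$$\lambda_k=\binom{k+\gamma}k^{-2}\sim\Gamma(\gamma+1)^2k^{-2\gamma}.$$
We use standard facts about Jacobi polynomials [23, (4.3.1), (4.3.3), Theorem 7.32.1]. The $\phi_k$ are orthogonal in $L^2(t\mu_0)$, satisfy $|\phi_k|\le\phi_k(0)=1$ on $[0,1]$, and obey
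$$\int t\phi_k^2\,d\mu_0=\frac{\gamma\lambda_k}{2k+\gamma+1},\qquad t^\gamma\phi_k(t)=\frac{\sqrt{\lambda_k}}{k!}\frac{d^k}{dt^k}\big[t^{k+\gamma}(1-t)^k\big].$$
Integrating by parts $k$ times gives $\int\phi_k\,d\mu_0=\lambda_k$. Since $(\phi_k-1)/t$ has degree $k-1$, orthogonality gives $\int\phi_k^2\,d\mu_0=\lambda_k$.

The probability measure $\phi_k^2\,d\mu_0/\lambda_k$ has mean $\gamma/(2k+\gamma+1)$, so it concentrates at zero. Hence
$$\int\phi_k^2\,q^{\pm1}\,d\mu_0\sim L^{\pm1}\lambda_k.\tag{15}$$
Fix $\delta\in(0,1)$, and note that $k_*\to\infty$.

*Upper bound.* Take $k=\lfloor(1-\delta)k_*\rfloor$ and $r=m$. By (15), the squared bias is at most $(1+o(1))\epsilon^2L\lambda_k$. The function $\Lambda$ is convex with $\Lambda(0)=0$, so Proposition 1(c) with $a=m$ gives
$$\mathbb E_th^2\le(m+1)(N\epsilon^2)^{1-\delta}.$$
The variance of the estimator is therefore at most $C\epsilon^2m^2(N\epsilon^2)^{-\delta}$. This is $o(\epsilon^2m^{-2\gamma})$, and hence negligible.

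*Lower bound.* Take $k=\lceil(1+\delta)k_*\rceil+1$ and
$$V=\frac{\epsilon\,\phi_k(\Pi)}{q(\Pi)\,\big(\int\phi_k^2q^{-1}d\mu_0\big)^{1/2}}.$$
Then $\mathbb EV^2=\epsilon^2$, $|V|\le C\epsilon m^\gamma\to0$, and $\mathbb EV\sim\epsilon\sqrt{L\lambda_k}$.

Consider the beta-binomial operator (see [24])
$$\mathcal T\varphi=\sum_xb_x\,\frac{\mu_0(\beta_x\varphi)}{\mu_0(\beta_x)}.$$
It is self-adjoint in $L^2(t\mu_0)$. For $\varphi=t^k$, the ratio in the sum equals $\prod_{l<k}(x+\gamma+1+l)/(m+\gamma+2+l)$. So $\mathcal T$ does not increase degrees, and comparing leading coefficients gives
$$\mathcal T\phi_k=\rho_k\phi_k,\qquad\rho_k=\prod_{l=0}^{k-1}\frac{m-l}{m+\gamma+2+l}.$$
Since $q$ is bounded below,
$$\chi^2\le C\epsilon^2\lambda_k^{-1}\int t\,\phi_k\,\mathcal T\phi_k\,d\mu_0\le C\epsilon^2\rho_k.$$
If $k>m$, then $\rho_k=0$. Otherwise $k_*<m$, so $2m\Lambda(k_*/m)=\log(N\epsilon^2)$. Because $2\Lambda'(x)=\log\frac{1+x}{1-x}$ is increasing,
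$$\rho_k\le\exp\{-2m\Lambda((k-1)/m)\}\le(N\epsilon^2)^{-1-\delta}.$$
In both cases $N\chi^2\to0$. Lemma 8 gives $\mathcal R\ge(1-o(1))\epsilon\sqrt{L\lambda_k}$. Letting $\delta\to0$ sufficiently slowly in both bounds completes the proof. ∎

### F. Proof of Corollary 5

(a) Here $K_J=J/\sqrt\eta$ and $4^{-J}\le\alpha_J/\epsilon\le2^{-J}$. Admissibility gives $N_J\ge4^{J-1}$. Hence
$$N_J\le N\eta\epsilon^2\le4^JN_J\le4N_J^2,$$
and $\ell_J\asymp\log(e+N\eta\epsilon^2)$.

(b) Here $\alpha_J\asymp\eta_J^\gamma$, $K_J\asymp\eta_J^{-1/2}$, $N_J\asymp N\eta_J^{1+\gamma}$ and $M_J^+\asymp1/\eta_J$. The sum in the admissibility condition has order $1$, $J$ or $\eta_J^{\gamma-1}$, according as $\gamma>1$, $\gamma=1$ or $\gamma<1$. This gives $\mathcal R_\infty$.

Solving $M_J\asymp m$ gives
$$1/\eta_J\asymp m\min\{m,\log(e+Nm^{-1-\gamma})\}.$$
Since $M_{J+1}\ge2^{1/\gamma}M_J$, changing $m$ by a constant factor changes the solution $J$ by a bounded amount. Apply Theorem 2(i) at the largest $J$ it permits, and part (ii) or (iii) a bounded number of steps later. If it permits no $J$, both sides of the claim have order one. The statement about nonnegative weights follows from Theorem 3. ∎
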